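# Envelope Value Iteration: Instance-Dependent Rates and Sharper Constants for Average-Reward MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard $\mathcal O(1/k)$ rates on the Bellman error of multichain average-reward MDPs scale with the distance $R$ from the starting point to a solution of the modified Bellman equations. The best such bound we know of is about $26R/k$. We give a method that uses no problem parameters and has Bellman error at most $9.5\min\{R,B_k\}/(k+1)$, where $B_k$ is the largest deviation of the first $k$ iterates of standard Value Iteration from linear growth. The quantity $B_k$ never exceeds $2R$, can be arbitrarily smaller, and enters the bound optimally up to the constant. For weakly communicating MDPs, we narrow the gap between the upper and lower bounds on the Bellman error from a factor of $8$ to a factor of $2$, and we show that the minimax policy error is exactly $2R/(k+1)$. Our lower bounds cover all deterministic methods. One of them shows that the known multichain lower bound $2R/(k+1)$ on the Bellman error is not tight.

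## 1 Introduction

In a multichain Markov decision process (MDP), the optimal average reward may depend on the initial state. Standard Value Iteration (VI) estimates it at an optimal rate through its normalized iterates, but its Bellman error need not vanish and its greedy policies may remain suboptimal. Lee and Ryu (2025) proved that Anchored Value Iteration has Bellman and policy errors of order $1/k$ after a burn-in. Zurek and Chen (2025) removed the burn-in for the Bellman error with a two-phase method. Both results are stated in terms of the distance $R$ to a solution of the modified Bellman equations, which can be huge even when VI estimates the average reward quickly.

We show that the Bellman error can be controlled by the error of the normalized iterates on the same instance. The method takes a pointwise maximum of shifted iterates and uses it as an anchor. This construction also lowers the worst-case constants, and a variant of it produces an exactly minimax-optimal policy. Table 1 summarizes the results.

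| Error and class | Prior upper bound | Our upper bound | Prior lower bound | Our lower bound |
|---|---|---|---|---|
| Bellman, multichain | $26R$ | $9.5\min\{R,B_k\}$ | $2R$ | $\frac73R$ |
| Bellman, multichain after burn-in | $U$ | $6R$ | $2R$ | $2R$ |
| Bellman, weakly communicating | $8R$ | $4R$ | $R$ | $2R$ |
| Policy, multichain after burn-in | $U$ | $2R$ | – | $2R$ |
| Policy, weakly communicating | $8R$ | $2R$ | – | $2R$ |

**Table 1.** Leading coefficients of $1/k$. Here $U=\min\{26R,\ 8R+K_0\|g^\star\|_\infty\}$, with $K_0$ as in Fact 2. Prior entries are from Lee and Ryu (2025) and Zurek and Chen (2025). The prior lower bounds assume a span condition, and ours do not. Our upper bound in the fourth row also uses the transition graph.

### 1.1 Notation and preliminaries

**Average-reward MDPs.** An MDP $(\mathcal S,\mathcal A,P,r)$ has finite state and action sets. A stationary policy $\pi$ has transition matrix $\mathcal P^\pi$, reward vector $r^\pi$ and average reward (gain) $g^\pi$. The optimal gain is $g^\star$. Set
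$$T^\pi V=r^\pi+\mathcal P^\pi V,\qquad TV=\max_\pi T^\pi V.$$
Inequalities and maxima of vectors are componentwise, and a scalar added to a vector is added to every entry. A policy is *greedy at $V$* if it is deterministic and $T^\pi V=TV$.

"Multichain" means that no assumption is made on the MDP. Unichain MDPs are weakly communicating, and in weakly communicating MDPs $g^\star$ is a constant vector (Puterman, 1994, Chapter 8).

**Modified Bellman equations.** A pair $(g,h)$ is a solution if
$$\max_\pi \mathcal P^\pi g=g,\qquad \max_\pi\{r^\pi+\mathcal P^\pi h\}=h+g,$$
and one policy attains both maxima. A solution exists, and every solution has $g=g^\star$ (Puterman, 1994, Section 9.1). We fix any solution $(g^\star,h^\star)$ and a starting point $V^0$, and write
$$R=\|V^0-h^\star\|_\infty .$$

**Gain gap.** A policy is *gain-preserving* if $\mathcal P^\pi g^\star=g^\star$. Let $\epsilon$ be the minimum of $\|\mathcal P^\pi g^\star-g^\star\|_\infty$ over the deterministic policies that are not gain-preserving. If there are none, as in weakly communicating MDPs, set $\epsilon=\infty$.

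### 1.2 Prior works

**Value Iteration for multichain MDPs.** The closest results are those of Lee and Ryu (2025) and Zurek and Chen (2025), restated in Section 2. From Zurek and Chen we take two ideas: warm-starting with standard VI, and discounting with a horizon proportional to the budget. Wang and Atia (2026) carry the shifted Halpern method of Zurek and Chen over to robust MDPs.

**Anchoring.** The iteration of Halpern (1967) has an $\mathcal O(1/k)$ residual in normed spaces (Sabach and Shtern, 2017). Its optimal coefficients were studied by Contreras and Cominetti (2023) and Bravo et al. (2026), and Lee et al. (2026) improved on it in lower-order terms. Lee and Ryu (2023) showed that anchoring a Bellman operator at a point with $V^0\le TV^0$ gives a better constant. Our method builds such a point.

**Maxima of shifted iterates.** In nonlinear Perron–Frobenius theory, subsolutions are constructed as maxima of shifted iterates (Gaubert and Gunawardena, 2004). The device is related to the cycle-mean formula of Karp (1978). Allamigeon et al. (2022) obtain one-sided optimality certificates from VI at an $\mathcal O(1/k)$ rate for games with constant gain. We need a single vector with a two-sided bound, and we allow the gain to vary.

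**Complexity lower bounds.** The lower bounds of Lee and Ryu (2025) apply to methods with $V^{j+1}\in V^0+\operatorname{span}\{TV^i-V^i:i\le j\}$. They ask whether harder multichain instances exist and whether leaving the span can help. Zurek and Chen (2025) ask for a lower bound on the policy error. Our proofs combine a resisting oracle (Nemirovski and Yudin, 1983) with finite-step bisimulation (see Givan et al., 2003).

### 1.3 Contribution

**Instance-dependent rate.** Theorem 1, our main result, replaces $R$ by $\min\{R,B_k\}$ and lowers the multichain constant from $26$ to $9.5$. Proposition 1 shows that the improvement can be unbounded.

**Sharper worst-case rates.** Theorems 2 and 3 give the constants $4$ and $6$ for the Bellman error. Theorem 4 gives the constant $2$ for the policy error.

**Complexity lower bounds.** Theorem 5 shows that the dependence on $B_k$ is optimal, and Theorem 6 shows that the policy constant is exact. Theorem 7 raises the multichain lower bound on the Bellman error.

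## 2 Performance measures

The *Bellman error* of $V$ is $\|TV-V-g^\star\|_\infty$, and the *policy error* of $\pi$ is $\|g^\star-g^\pi\|_\infty$. We write $V^k$ for a vector computed with $k$ evaluations of $T$. Finding a greedy policy $\pi_k$ at $V^k$ takes one more evaluation.

The iterates of standard VI are $W^j=T^jV^0$. Define
$$B_k=\max_{0\le j\le k}\|W^j-V^0-jg^\star\|_\infty .$$
Thus $B_k$ is the smallest $B$ for which the normalized iterates $(W^j-V^0)/j$ have error at most $B/j$ for all $1\le j\le k$.

**Fact 1** (Puterman, 1994, Theorem 9.4.1; Zurek and Chen, 2025, Lemma 3.3). *For every $k$, $B_k\le 2R$.*

**Fact 2** (Lee and Ryu, 2025, Theorem 2). *Let $K_0=(3\|r\|_\infty+12R+3\|g^\star\|_\infty)/\epsilon$. For $k>K_0$, Anchored Value Iteration has Bellman and policy errors at most $(8R+K_0\|g^\star\|_\infty)/(k+1)$.*

**Fact 3** (Zurek and Chen, 2025, Theorem 3.4). *With $k=2n$ evaluations, Approximately Shifted Halpern Iteration has Bellman error at most $(13+35/n+20/n^2)R/n$.*

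Fact 1 has no converse.

**Proposition 1.** *For every integer $L\ge1$ there is an MDP with rewards in $[0,2]$ and $\epsilon=L^{-2}$ such that, for $V^0=0$, we have $B_k\le1$ for all $k$, while $R\ge L/2$ for every solution $h^\star$.*

*Proof.* The states are $0,\dots,L^2$. At state $i$ one may stay, with reward $i/L^2$. If $i\ge1$, one may instead descend to $i-1$, with reward $i/L^2+1/L$. Then $g^\star(i)=i/L^2$ and $\epsilon=L^{-2}$. The second modified Bellman equation forces $h^\star(i)\ge h^\star(i-1)+1/L$, so $R\ge L/2$.

Staying at $i$ for $j$ steps earns $jg^\star(i)$. A trajectory from $i$ with $d$ descents exceeds this by at most $\sum_{t=1}^d(L-t+1)/L^2\le (L+1)/(2L)\le1$. ∎

## 3 Envelope Value Iteration

Fix a pass length $n\ge1$, a factor $\gamma\in(0,1]$ and a vector $z^0$. Put
$$Fx=T\big(\gamma x+(1-\gamma)V^0\big),\qquad \sigma_j=\sum_{i=0}^{j-1}\gamma^i,\qquad \lambda_j=\frac{\gamma^j}{\sigma_{j+1}}.$$
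*Envelope Value Iteration* is
$$
\begin{aligned}
z^j&=Fz^{j-1} && (j=1,\dots,n),\\
\delta&=\frac1{\sigma_n}\max_{s}\,(z^0-z^n)(s),\\
x^0=u&=\max_{0\le j<n}\,(z^j+\sigma_j\delta),\\
x^j&=\lambda_ju+(1-\lambda_j)(Fx^{j-1}+\delta) && (j=1,\dots,n-1),
\end{aligned}
\tag{Env-VI}
$$
with output $\gamma x^{n-1}+(1-\gamma)V^0$. Given $z^0$, it uses $2n-1$ evaluations of $T$.

The *envelope* $u$ satisfies $u\le Fu+\delta$, which bounds its residual from below. Anchoring preserves this inequality, and convexity of $T$ then bounds the residual from above. The proofs for this section are in Appendix B.

**Theorem 1.** *Take any multichain MDP, $n\ge2$ and $k=3n-1$. Let $V^k$ be the output of Env-VI with $\gamma=1-1/n$ and $z^0=W^n$. Then*
$$\|TV^k-V^k-g^\star\|_\infty\le\frac{6}{1-e^{-1}}\cdot\frac{\min\{R,B_k\}}{k+1}\le\frac{9.5\min\{R,B_k\}}{k+1}.$$
*Every greedy policy $\pi_k$ at $V^k$ satisfies*
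$$\|\mathcal P^{\pi_k}g^\star-g^\star\|_\infty\le\frac{\min\{6R,24B_k\}}{k-2}.$$
*In particular, if $k>2+\min\{6R,24B_k\}/\epsilon$, the policy error of $\pi_k$ is at most the Bellman error of $V^k$.*

The method needs none of $R$, $B_k$ or $\epsilon$. For an arbitrary budget $k\ge5$, taking $n=\lfloor (k+1)/3\rfloor$ gives the Bellman error bound with $k-1$ in the denominator.

On the MDP of Proposition 1, Fact 2 is silent until $k>6L^3$, and the bound of Fact 3 is at least $13L/k$. Theorem 1 gives $9.5/(k+1)$ for every $L$.

When the gain is constant, neither the warm start nor the discount is needed.

**Theorem 2.** *Suppose $g^\star$ is constant, as in any weakly communicating MDP. Let $n\ge1$ and $k=2n-1$. The output of Env-VI with $\gamma=1$ and $z^0=V^0$ satisfies*
$$\|g^\star-g^{\pi_k}\|_\infty\le\|TV^k-V^k-g^\star\|_\infty\le\frac{4R}{k+1}.$$

The $B_k$ bound in Theorem 1 comes from comparing discounted and finite-horizon iterates directly, in the spirit of the Tauberian theorem of Lehrer and Sorin (1992). That argument never uses $h^\star$.

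Env-VI has two costs that Anchored Value Iteration does not have. The budget is fixed in advance, and the vectors $z^j$ are stored until $\delta$ is known.

## 4 Value Iteration after a burn-in

Call an integer $m\ge0$ a *burn-in* if $\epsilon=\infty$ or $m>2R/\epsilon$. The threshold $2R/\epsilon$ is at most one sixth of $K_0$. The proofs for this section are in Appendix C.

**Bellman error.** *Floored Value Iteration* computes $W^1,\dots,W^{m+n}$, sets $u^0=W^m$, and runs
$$
\begin{aligned}
u^j&=\max\Big\{Tu^{j-1},\ \big(1-\tfrac jn\big)W^m+\tfrac jnW^{m+n}\Big\} && (j=1,\dots,n-1),\\
x^0&=u^{n-1},\qquad x^j=\tfrac1{j+1}x^0+\tfrac j{j+1}Tx^{j-1} && (j=1,\dots,n-1).
\end{aligned}
\tag{Flr-VI}
$$

**Theorem 3.** *Take any multichain MDP, a burn-in $m$, $n\ge1$ and $k=m+3n-2$. The output $V^k=x^{n-1}$ of Flr-VI satisfies*
$$\|g^\star-g^{\pi_k}\|_\infty\le\|TV^k-V^k-g^\star\|_\infty\le\frac{6R}{k+2-m}.$$

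**Policy error.** If only a policy is wanted, one run of standard VI suffices, provided that different states may take their actions from different iterations.

Call a partition of $\mathcal S$ *admissible* if $g^\star$ is constant on each cell and every recurrent class of every deterministic policy lies within one cell. For weakly communicating MDPs, the partition with a single cell is admissible. For any MDP, an admissible partition can be computed from the transition graph alone (Appendix C.2).

Let $\nu_j$ be greedy at $W^j$, and let $C(s)$ be the cell of $s$. The *look-back policy* $\hat\pi$ is defined by
$$
\rho(s)=\min_{s'\in C(s)}\frac{(W^{k+1}-W^m)(s')}{k+1-m},\qquad
j(s)\in\operatorname*{argmax}_{m\le j\le k}\{W^{j+1}(s)-j\rho(s)\},\qquad
\hat\pi(s)=\nu_{j(s)}(s).
$$

**Theorem 4.** *Take any multichain MDP, an admissible partition and a burn-in $m\le k$. Then*
$$\|g^\star-g^{\hat\pi}\|_\infty\le\Big\|\frac{W^{k+1}-W^m}{k+1-m}-g^\star\Big\|_\infty\le\frac{2R}{k+1-m}.$$
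*For weakly communicating MDPs, one cell and $m=0$ give policy error at most $2R/(k+1)$.*

The one-cell case follows quickly from the subsolution construction recalled in Section 1.2. Our additions are the multichain case and the proof, in the next section, that the constant cannot be improved. If $R/\epsilon$ is unknown, choosing $m$ of order $\sqrt k$ in Theorems 3 and 4 gives the leading constants $6$ and $2$ as $k\to\infty$.

## 5 Complexity lower bound

Pointwise maxima take our methods outside the span condition, so we use a broader model. A *query* at a vector $x$ returns
$$r(s,a)+\sum_{s'}P(s'\mid s,a)x(s')\qquad\text{for all }(s,a).$$
This determines $Tx$ and all greedy policies at $x$. A *deterministic method* knows $\mathcal S$, $\mathcal A$ and $V^0$. Its queries and its output are arbitrary functions of the earlier answers. We take $V^0=0$, which loses no generality (Appendix A). The proofs are in Appendix D.

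**Optimal dependence on $B_k$.**

**Theorem 5.** *Let $k\ge0$ and $b>0$. For every deterministic method that outputs $V^k$ after $k$ queries, there is a unichain MDP with $|\mathcal A|=1$, $R=b/2$ and $B_j=b\min\{1,j/(k+1)\}$ for all $j$, on which*
$$\|TV^k-V^k-g^\star\|_\infty\ge\frac b{k+1}=\frac{2R}{k+1}.$$

Hence Theorem 2 is within a factor of $2$ of optimal.

Next, let $\beta$ be any positive nondecreasing function with $\beta(j)/j$ nonincreasing. With $b=\beta(k+1)$, the instance above has $B_j\le\beta(j)$ for all $j\ge1$. Over all MDPs with this property, and for $k$ as in Theorem 1, the minimax Bellman error therefore lies between $\beta(k)/(k+1)$ and $9.5\,\beta(k)/(k+1)$.

**Exact optimality for the policy error.**

**Theorem 6.** *Let $k\ge0$, $R>0$ and $\eta>0$. For every deterministic method that outputs a stationary, possibly randomized, policy $\pi$ after $k+1$ queries, there is a unichain MDP with a solution satisfying $\|V^0-h^\star\|_\infty=R$, on which*
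$$\|g^\star-g^\pi\|_\infty\ge(1-\eta)\frac{2R}{k+1}.$$

By Theorems 4 and 6, the minimax policy error is exactly $2R/(k+1)$, both for unichain and for weakly communicating MDPs. The hard instances have $\epsilon=\infty$ and admit the one-cell partition. So $2$ is also the exact leading constant for multichain MDPs supplied with an admissible partition, as $k\to\infty$ with $R/\epsilon$ bounded.

**A harder multichain instance.**

**Theorem 7.** *Let $k\ge30$ and $R>0$. For every deterministic method that outputs $V^k$ after $k$ queries, there is a multichain MDP with $|\mathcal A|=2$ and a solution satisfying $\|V^0-h^\star\|_\infty=R$, on which*
$$\|TV^k-V^k-g^\star\|_\infty\ge\frac73\cdot\frac R{k+1}.$$

**Discussion.** The constant $2$ is attained by the normalized iterates (Fact 1) and by the Bellman error in policy evaluation (Zurek and Chen, 2025, Corollary 3.2). Theorem 7 shows that the Bellman error in multichain control is strictly harder than both.

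Against general methods, our instances have exponentially many states in $k$. Under the span condition, the small MDPs in the proofs of Theorems 5 and 7 suffice, because each $V^j$ is then constant on the classes of the relation $\sim_j$ defined in Appendix D.

## 6 Conclusion

On every multichain MDP, Env-VI turns a bound $B/j$ on the error of the normalized iterates into a bound $9.5B/(k+1)$ on the Bellman error. The same envelope idea yields the exact minimax policy error for weakly communicating MDPs.

We have not determined the exact constant for the Bellman error. It lies between $2$ and $4$ for weakly communicating MDPs, and between $7/3$ and $9.5$ for multichain MDPs. Our methods spend separate passes on the lower and upper sides of the residual, and it is open whether one pass can serve both when the gain is unknown.

## References

- X. Allamigeon, S. Gaubert, R. D. Katz and M. Skomra. Universal complexity bounds based on value iteration and application to entropy games. ICALP, 2022. arXiv:2206.09044.
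- M. Bravo, R. Cominetti and J. Lee. Minimax-optimal Halpern iterations for Lipschitz maps. arXiv:2601.15996, 2026.
- J. P. Contreras and R. Cominetti. Optimal error bounds for non-expansive fixed-point iterations in normed spaces. *Mathematical Programming*, 2023.
- L. de Alfaro. *Formal Verification of Probabilistic Systems*. PhD thesis, Stanford University, 1997.
- S. Gaubert and J. Gunawardena. The Perron–Frobenius theorem for homogeneous, monotone functions. *Transactions of the AMS*, 2004.
- R. Givan, T. Dean and M. Greig. Equivalence notions and model minimization in Markov decision processes. *Artificial Intelligence*, 2003.
- B. Halpern. Fixed points of nonexpanding maps. *Bulletin of the AMS*, 1967.
- R. M. Karp. A characterization of the minimum cycle mean in a digraph. *Discrete Mathematics*, 1978.
- J. Lee and E. K. Ryu. Accelerating value iteration with anchoring. NeurIPS, 2023.
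- J. Lee and E. K. Ryu. Optimal non-asymptotic rates of value iteration for average-reward MDPs. ICLR, 2025. arXiv:2504.09913.
- J. Lee, S. Woo and E. K. Ryu. M-duality in fixed-point problems for general normed spaces. arXiv:2609.08151, 2026.
- E. Lehrer and S. Sorin. A uniform Tauberian theorem in dynamic programming. *Mathematics of Operations Research*, 1992.
- A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.
- S. Sabach and S. Shtern. A first order method for solving convex bilevel optimization problems. *SIAM Journal on Optimization*, 2017.
- Y. Wang and G. Atia. Vector Bellman theory for multichain robust average-reward Markov decision processes. arXiv:2609.28792, 2026.
- M. Zurek and Y. Chen. Faster fixed-point methods for multichain MDPs. arXiv:2506.20910, 2025.

## A Preliminaries

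Replace $r(s,a)$ by $r(s,a)+\sum_{s'}P(s'\mid s,a)V^0(s')-V^0(s)$. The Bellman operator becomes $x\mapsto T(x+V^0)-V^0$, and $h^\star$ and all iterates are translated by $-V^0$. Gains, errors, $R$, $B_k$ and $\epsilon$ are unchanged, and a query to either MDP simulates a query to the other. We therefore assume $V^0=0$ throughout the appendices and write $g=g^\star$, $h=h^\star$.

The operator $T$ is monotone and componentwise convex, and $T(x+c)=Tx+c$ for scalars $c$. In particular, it is nonexpansive in $\|\cdot\|_\infty$. For real $t\ge0$, define the box
$$\mathcal C_t=\{x:\|x-h-tg\|_\infty\le R\}.$$

**Lemma 1.** *Let $t,t'\ge0$ and $\theta\in[0,1]$.*

1. *$T(x+tg)\le Tx+tg$ and $T(x-tg)\ge Tx-tg$ for all $x$.*
2. *$0\in\mathcal C_0$, $\ T\mathcal C_t\subseteq\mathcal C_{t+1}$, and $\theta\mathcal C_t+(1-\theta)\mathcal C_{t'}\subseteq\mathcal C_{\theta t+(1-\theta)t'}$.*
3. *If $\pi$ is greedy at some $x\in\mathcal C_t$, then $0\le t(g-\mathcal P^\pi g)\le2R$.*
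4. *For finitely many vectors $y^j$ and scalars $c_j$, the vector $\max_j(y^j+c_j)-\max_jc_j$ lies between $\min_jy^j$ and $\max_jy^j$.*

*Proof.* Item 1 follows from $\mathcal P^\pi g\le g$ for all $\pi$. Together with the policy that attains both maxima in the modified Bellman equations, it gives $T(h+tg)=h+(t+1)g$. Nonexpansiveness and the triangle inequality now give item 2.

Item 3 follows from
$$h+(t+1)g-R\le Tx=T^\pi x\le T^\pi h+t\mathcal P^\pi g+R\le h+g+t\mathcal P^\pi g+R.$$
In item 4 the upper bound is immediate, and the lower bound comes from an index that maximizes $c_j$. ∎

The next identity is standard (compare Lee and Ryu, 2025, Proposition 6).

**Lemma 2.** *Let $\pi$ be gain-preserving, and let $\Pi$ be the Cesàro limit of the powers of $\mathcal P^\pi$. Then $g^\pi-g=\Pi(T^\pi x-x-g)$ for every $x$.*

*Proof.* Use $g^\pi=\Pi r^\pi$, $\ \Pi\mathcal P^\pi=\Pi$ and $\Pi g=g$. ∎

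The rows of $\Pi$ are probability vectors supported on the recurrent states of $\pi$. In particular, if a gain-preserving policy is greedy at $V$, its policy error is at most the Bellman error of $V$.

## B Omitted proofs in Section 3

### B.1 The residual of Env-VI

**Lemma 3.** *Let $G$ be monotone and componentwise convex, let $\gamma\in(0,1]$, and suppose $u\le Gu$. Set $x^0=u$ and $x^j=\lambda_ju+(1-\lambda_j)Gx^{j-1}$. Then for all $j\ge0$,*
$$u\le x^j\le Gx^j,\qquad \sigma_{j+1}(Gx^j-\gamma x^j)\le G^{j+1}u-\gamma^{j+1}u.$$

*Proof.* The weights $\lambda_j=(\sum_{i=0}^j\gamma^{-i})^{-1}$ decrease in $j$. We have $x^1\ge x^0$, and for $j\ge1$,
$$x^{j+1}-x^j=(1-\lambda_j)(Gx^j-Gx^{j-1})+(\lambda_j-\lambda_{j+1})(Gx^j-u).$$
By induction, the sequence $x^j$ is nondecreasing. Since $Gx^{j-1}\ge Gu\ge u$, we get $x^j\le Gx^{j-1}\le Gx^j$. This proves the first claim.

Put $w^{j+1}=\sigma_{j+1}(Gx^j-\gamma x^j)+\gamma^{j+1}u$, so that $w^1=Gu$. For $j\ge1$ we have $1-\lambda_j=\sigma_j/\sigma_{j+1}$, and hence
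$$\sigma_{j+1}x^j=\gamma^ju+\sigma_jGx^{j-1}=w^j+\gamma\sigma_jx^{j-1}.$$
Because $\sigma_{j+1}=1+\gamma\sigma_j$, this writes $x^j$ as a convex combination of $w^j$ and $x^{j-1}$. Convexity gives
$$\sigma_{j+1}Gx^j\le Gw^j+\gamma\sigma_jGx^{j-1}=Gw^j+\gamma\sigma_{j+1}x^j-\gamma^{j+1}u.$$
That is, $w^{j+1}\le Gw^j$. By monotonicity, $w^{j+1}\le G^{j+1}u$. ∎

**Lemma 4.** *Let $V$ be the output of Env-VI and $q=\gamma^n$. For every scalar $c$, with $\bar u=u-c$,*
$$(1-q)z^n-q\max_s(z^0-z^n)(s)\ \le\ \sigma_n(TV-V)\ \le\ F^n\bar u-q\bar u. \tag{1}$$

*Proof.* Let $Gy=Fy+\delta$. Since $F(y+c)=Fy+\gamma c$, we have $G^jy=F^jy+\sigma_j\delta$. Thus $u=\max_{0\le j<n}G^jz^0$, and the choice of $\delta$ gives $G^nz^0\ge z^0$. Therefore
$$Gu\ge\max_{1\le j\le n}G^jz^0\ge u,$$
and Lemma 3 applies. With $x=x^{n-1}$ and $V=\gamma x$, we obtain
$$TV-V=Gx-\gamma x-\delta,\qquad x\le Gx,\qquad Gx\ge Gu\ge z^n+\sigma_n\delta. \tag{2}$$

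Since $(1-\gamma)\sigma_n=1-q$, it follows that
$$TV-V\ge(1-\gamma)Gx-\delta\ge(1-\gamma)z^n-q\delta.$$
Multiplying by $\sigma_n$ gives the lower bound in (1).

Lemma 3 also gives
$$\sigma_n(TV-V)\le G^nu-qu-\sigma_n\delta=F^nu-qu.$$
The last expression does not change when a scalar is added to $u$. ∎

### B.2 Proof of Theorem 1

Here $\gamma=1-1/n$, so $q\le e^{-1}<3/8$ and $\sigma_n=n(1-q)$. Write $V=V^k$ and $\bar u=u-\max_{0\le j<n}\sigma_j\delta$. By Lemma 1(4), $\bar u$ lies between $\min_jz^j$ and $\max_jz^j$. Since $k+1=3n$, the Bellman error bound follows once we show
$$\sigma_n\|TV-V-g\|_\infty\le2\min\{R,B_k\}. \tag{3}$$

**Step 1: the bound in $R$.** By Lemma 1(2), $z^0\in\mathcal C_n$, $\ \gamma\mathcal C_n\subseteq\mathcal C_{n-1}$ and $F\mathcal C_n\subseteq\mathcal C_n$. So all $z^j$, $\bar u$ and $F^n\bar u$ lie in $\mathcal C_n$.

Recall that $\|h\|_\infty=R$. The left side of (1) is at least
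$$(1-q)(ng-2R)-2qR=\sigma_ng-2R.$$
The right side is at most
$$(1-q)(ng+h)+(1+q)R\le\sigma_ng+2R.$$

**Step 2: comparison with standard VI.** Let $B=B_k$. Since $2n\le k$, we have $\|W^j-jg\|_\infty\le B$ for $j\le 2n$.

Convexity gives $Fy\le\gamma Ty+(1-\gamma)W^1$. Induction, using monotonicity and convexity, then gives
$$F^jy\le\gamma^jT^jy+(1-\gamma)\sum_{t=1}^j\gamma^{t-1}W^t. \tag{4}$$
The weights on the right sum to $1$. Moreover,
$$\gamma^j(n+j)+(1-\gamma)\sum_{t=1}^jt\gamma^{t-1}=n,$$
because the left side equals $n$ at $j=0$ and has increments $\gamma^j(\gamma n+1-n)=0$.

Taking $y=W^n$ in (4) yields $z^j\le ng+B$ for $0\le j\le n$. Hence $\bar u\le ng+B$, and Lemma 1(1) gives $T^n\bar u\le W^n+ng+B\le2ng+2B$. Taking $y=\bar u$ in (4) yields
$$F^n\bar u\le ng+(1+q)B. \tag{5}$$

For the other direction, we claim that
$$z^j\ge W^{n+j}-jg-(1-\gamma^j)B\qquad(0\le j\le n).$$
This is an equality for $j=0$. Suppose it holds for some $j<n$. Since $W^{n+j}-jg\le ng+B$,
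$$\gamma z^j\ge(W^{n+j}-jg)-\tfrac1n(W^{n+j}-jg)-\gamma(1-\gamma^j)B\ge W^{n+j}-(j+1)g-(1-\gamma^{j+1})B.$$
Applying $T$ and Lemma 1(1) proves the claim for $j+1$. Consequently,
$$ng-(2-q)B\ \le\ y\ \le\ ng+B\qquad\text{for }y\in\{z^0,\dots,z^n,\bar u\}. \tag{6}$$

**Step 3: the bound in $B$.** By (6), $\sigma_n\delta\le(3-q)B$. So the left side of (1) is at least
$$\sigma_ng-\big[(1-q)(2-q)+q(3-q)\big]B=\sigma_ng-2B.$$
By (5) and (6), the right side is at most $\sigma_ng+(1+3q-q^2)B$. Since $q<3/8$, we have $3q-q^2<63/64$. This completes the proof of (3).

**Step 4: the greedy policy.** Let $\pi=\pi_k$. By induction, each $x^j$ belongs to $\mathcal C_n$ up to an additive scalar. So $V$ belongs to $\mathcal C_{n-1}$ up to an additive scalar. Such scalars do not affect greedy policies, and Lemma 1(3) gives
$$(n-1)(g-\mathcal P^\pi g)\le2R.$$

For the bound in $B$, put $E=2B/\sigma_n$. By (2) and (3),
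$$x/n\le Gx-\gamma x\le g+E+\delta,\qquad\text{so}\qquad V\le(n-1)(g+E+\delta).$$
Also $r^\pi\le W^1\le g+B$. Combining these with (2) and (6), and using $TV=Gx-\delta$,
$$ng-(2-q)B+(\sigma_n-1)\delta\le TV=r^\pi+\mathcal P^\pi V\le g+B+(n-1)(\mathcal P^\pi g+E+\delta).$$
Since $n-\sigma_n=nq$, rearranging gives
$$(n-1)(g-\mathcal P^\pi g)\le(3-q)B+nE+nq\delta\le\frac{5-q}{1-q}B\le8B.$$

As $n-1=(k-2)/3$ and $\mathcal P^\pi g\le g$, the second bound of the theorem follows. When that bound is below $\epsilon$, the policy is gain-preserving, and Lemma 2 gives the last assertion. ∎

### B.3 Proof of Theorem 2

Now $F=T$, $q=1$, $\sigma_n=n$ and $z^j=W^j$, and we may treat $g$ as a scalar. The left side of (1) equals $\min_sW^n(s)$, which is at least $ng-2R$.

Each vector $z^j+j\delta$ is the sum of $W^j-jg\in\mathcal C_0$ and a scalar. By Lemma 1(4), we can choose $c$ so that $\bar u=u-c\in\mathcal C_0$. Then $T^n\bar u\in\mathcal C_n$, so the right side of (1) is at most $ng+2R$.

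The Bellman error is therefore at most $2R/n=4R/(k+1)$. Every policy is gain-preserving, so Lemma 2 bounds the policy error. ∎

## C Omitted proofs in Section 4

Call an action $a$ gain-preserving at $s$ if $\sum_{s'}P(s'\mid s,a)g(s')=g(s)$. By Lemma 1(3) and the definition of a burn-in,
$$\text{every action that is greedy at a point of }\mathcal C_t\text{ with }t\ge m\text{ is gain-preserving.} \tag{7}$$

### C.1 Proof of Theorem 3

Let $\tilde T$ be the Bellman operator restricted to gain-preserving actions, and let $v=g-2R/n$. Then $\tilde T(y+tv)=\tilde Ty+tv$ for all $y$ and all real $t$. By (7), $T=\tilde T$ on $\mathcal C_t$ for $t\ge m$.

Put $y^j=(1-j/n)W^m+(j/n)W^{m+n}$, and extend the recursion for $u^j$ to $j=n$. By Lemma 1(2), $y^j,u^j\in\mathcal C_{m+j}$ and $y^{j+1}\ge y^j+v$.

We have $u^1\ge y^1\ge u^0+v$. If $u^j\ge u^{j-1}+v$, then $Tu^j=\tilde Tu^j\ge Tu^{j-1}+v$, and so $u^{j+1}\ge u^j+v$. Also $u^j\ge W^{m+j}$ by induction. Hence $Tu^{n-1}\ge W^{m+n}=y^n$, which means that $u^n=Tu^{n-1}$. The anchor $u=u^{n-1}$ therefore satisfies $u\le Gu$, where $Gy=\tilde Ty-v$.

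By induction, $x^j\in\mathcal C_{m+n-1+j/2}$, and the vectors $x^j-\frac j2v$ are the iterates of Lemma 3 for $G$ with $\gamma=1$. Moreover $G^nu=T^nu-nv$. Lemma 3 with $j=n-1$ gives
$$g-\frac{2R}n\le TV^k-V^k\le\frac{T^nu-u}n\le g+\frac{2R}n,$$
where the last step uses $u\in\mathcal C_{m+n-1}$ and $T^nu\in\mathcal C_{m+2n-1}$.

Finally, $n=(k+2-m)/3$. The policy bound follows from (7) and Lemma 2. ∎

### C.2 Proof of Theorem 4

By (7), $\hat\pi$ is gain-preserving. Put $u=\max_{m\le j\le k}(W^j-j\rho)$.

Let $s$ be recurrent under $\hat\pi$, and let $j=j(s)$. All successors of $s$ under $\hat\pi$ lie in $C(s)$, where $\rho$ is constant. Hence
$$T^{\hat\pi}u(s)\ge W^{j+1}(s)-j\rho(s)=\rho(s)+\max_{m+1\le i\le k+1}\{W^i(s)-i\rho(s)\}\ge\rho(s)+u(s).$$
The last step holds because the definition of $\rho$ gives $W^{k+1}-(k+1)\rho\ge W^m-m\rho$.

Let $E=\|(W^{k+1}-W^m)/(k+1-m)-g\|_\infty$. Since $g$ is constant on cells, $\rho\ge g-E$. Lemma 2 now gives $g-E\le g^{\hat\pi}\le g$. Finally, $E\le2R/(k+1-m)$ because $W^j\in\mathcal C_j$ for all $j$. ∎

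**Computing an admissible partition.** An *end component* is a set of states, with a nonempty set of actions at each, that is closed and strongly connected under those actions. The maximal end components are disjoint and can be found in polynomial time from the transition graph (de Alfaro, 1997). Take them as cells, and make every other state a singleton.

Every recurrent class is an end component, so it lies in one cell. Since $\mathcal P^\pi g\le g$ for all $\pi$, the states minimizing $g$ within an end component form a closed set. By strong connectivity, $g$ is constant on the component.

## D Omitted proofs in Section 5

### D.1 A resisting oracle

We define equivalence relations $\sim_j$ on the states of an MDP. All states are $\sim_0$-equivalent. We set $s\sim_{j+1}s'$ if
$$r(s,a)=r(s',a)\quad\text{and}\quad P(C\mid s,a)=P(C\mid s',a)$$
for every action $a$ and every $\sim_j$-class $C$. By induction, $\sim_{j+1}$ refines $\sim_j$. When transitions are deterministic, $s\sim_js'$ means that every sequence of $j$ actions yields the same rewards from $s$ and from $s'$.

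A *lift* $\hat M$ of an MDP $M$ is given by a surjection $\phi:\hat{\mathcal S}\to\mathcal S$ and probability vectors $\mu_s$ supported in $\phi^{-1}(s)$. Its rewards and transitions are
$$\hat r(\hat s,a)=r(\phi(\hat s),a),\qquad \hat P(\cdot\mid\hat s,a)=\sum_{s'}P(s'\mid\phi(\hat s),a)\,\mu_{s'}.$$
For a vector $X$ on $\hat{\mathcal S}$, let $\bar X(s)=\mu_sX$ be its mean under $\mu_s$. Then $\hat TX=(T\bar X)\circ\phi$. Lifts have the following properties.

- The pair $(g\circ\phi,h\circ\phi)$ solves the modified Bellman equations of $\hat M$, and $R$ and all $B_j$ are unchanged.
- Since $\mu_s(\hat TX-X-g\circ\phi)=(T\bar X-\bar X-g)(s)$, the Bellman error of $X$ is at least that of $\bar X$.
- Let $\pi$ be a policy on $\hat M$, and put $\bar\pi(a\mid s)=\mu_s\,\pi(a\mid\cdot)$. If the chain of $\pi$ starts from $\mu_s$, its image under $\phi$ is the chain of $\bar\pi$, with the same expected rewards. So the policy error of $\pi$ is at least that of $\bar\pi$.
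- Suppose some state $s_*$ can be reached from every state of $M$ by a nonempty path of transitions that have positive probability under all actions. Then any state in the support of $\mu_{s_*}$ is reachable from all of $\hat{\mathcal S}$ under every policy, so $\hat M$ is unichain.

**Lemma 5.** *Fix an MDP $M$ and a deterministic method that makes $\ell$ queries and outputs $p$ vectors. There is a lift of $M$ on which every output $X$ has $\bar X$ constant on the $\sim_\ell$-classes.*

*Proof.* Let $|\hat{\mathcal S}|=|\mathcal S|2^{\ell+p}$. An *item* is a subset of $\hat{\mathcal S}$ together with a probability vector on it. We maintain items whose subsets partition $\hat{\mathcal S}$, starting from singletons. After $j$ queries, each $\sim_j$-class $C$ owns $|C|2^{\ell+p-j}$ items.

We first describe how to *halve along a vector $x$*. For each class $C$, sort its items by the mean of $x$, and let $x_C$ be the largest mean in the lower half. Pair each item of the lower half with one of the upper half. Some convex combination of the two probability vectors has mean exactly $x_C$. Replace the pair by the union of their subsets, carrying that combination.

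When query $j+1$ arrives at $x$, halve along $x$. Then split the items of each class among its $\sim_{j+1}$-subclasses in proportion to their sizes. For a point $\hat s$ in an item owned by the subclass $C'$, and for an action $a$, answer
$$r(s,a)+\sum_CP(C\mid s,a)\,x_C,$$
where $s\in C'$ and the sum runs over $\sim_j$-classes. This does not depend on the choice of $s\in C'$.

After the last query, halve along each of the $p$ outputs in turn. Each $\sim_\ell$-class $C$ now owns $|C|$ items. Assign them bijectively to the states of $C$. This defines $\phi$ and the vectors $\mu_s$.

Each $\mu_s$ is a convex combination of items that were owned by the class of $s$ at each earlier stage. So for the vector $x$ of query $j+1$, we have $\mu_sx=x_C$, where $C$ is the $\sim_j$-class of $s$. All answers therefore agree with the lift, and the method produces the same outputs when run on it. By the last $p$ halvings, the means of these outputs are constant on the $\sim_\ell$-classes. ∎

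In the three proofs below, $N=k+1$. Scaling the rewards of the MDP before lifting gives any prescribed $R>0$.

### D.2 Proof of Theorem 5

Take states $0,\dots,N$. Each state $i<N$ moves to $i+1$ with reward $0$, and state $N$ is absorbing with reward $b/N$. Then $g=b/N$ and $h(i)=ib/N-b/2$ form a solution, with $R=b/2$. Also $jg-W^j(i)=g\min\{j,N-i\}$, which gives the stated $B_j$.

We have $0\sim_k1$. By Lemma 5, there is a unichain lift on which the mean $\bar V$ of the output satisfies $\bar V(0)=\bar V(1)$. Then $(T\bar V-\bar V)(0)=0$, so the Bellman error is at least $b/N$. ∎

### D.3 Proof of Theorem 6

Let $\mathcal A=\mathbb Z/A\mathbb Z$, and take states $(a,i)$ with $a\in\mathcal A$ and $0\le i\le N$.

- At $(a,0)$ the reward is $0$. Action $a$ moves to $(a,1)$. Every other action moves there with probability $1/A$ and otherwise stays.
- At $(a,i)$ with $1\le i<N$, every action earns $0$ and moves to $(a,i+1)$.
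- At $(a,N)$, every action earns $N+1$ and moves to $(a+1,0)$.

Then $g=1$ and $h(a,i)=i-N/2$ form a solution, so $2R/N=1$. All lifts are unichain.

By induction on $j\le N$, all states with $i\le N-j$ are $\sim_j$-equivalent. In particular, the states $(a,0)$ are all $\sim_N$-equivalent. Apply Lemma 5 with $\ell=N$ to the $A$ output vectors $\pi(a\mid\cdot)$. The averaged policy $\bar\pi$ then uses the same distribution $(p_a)_{a\in\mathcal A}$ at all states $(\cdot,0)$.

Under $\bar\pi$, the chain leaves $(a,0)$ with probability at most $p_a+1/A$ per step. These bounds sum to $2$. By the Cauchy–Schwarz inequality, the expected length of a full circuit is at least
$$AN+\sum_a\frac1{p_a+1/A}\ge AN+\frac{A^2}2.$$
A circuit earns $A(N+1)$. Hence $g^{\bar\pi}\le(N+1)/(N+A/2)$, which is at most $\eta$ for large $A$. ∎

### D.4 Proof of Theorem 7

All transitions in this proof are deterministic, and the two actions coincide unless we say otherwise. We first define a reference MDP along which the residuals telescope. We then build a hard MDP whose states imitate the reference states for $N$ steps but have larger gains.

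**The reference MDP $M_0$.** There are absorbing states $\mathsf{lo}$ and $\mathsf{hi}$, with rewards $0$ and $3$. There is a path $\mathsf u_N\to\dots\to\mathsf u_1\to\mathsf{hi}$ with rewards $0$, and a path $\mathsf d_N\to\dots\to\mathsf d_1$ with rewards $3$. At $\mathsf d_1$, action 1 earns $3-N$ and leads to $\mathsf{hi}$, while action 2 earns $3$ and leads to $\mathsf{lo}$. Note that
$$\mathsf u_N\sim_k\mathsf{lo},\qquad \mathsf d_N\sim_k\mathsf{hi}. \tag{8}$$

**The hard MDP $M$.** It is the disjoint union of three kinds of components. For each we give a solution $(g,h)$ with $0\le h\le N$.

*(a)* Let $f(\tau)=4-3\tau$ on $[0,1/3]$ and $f(\tau)=1/\tau$ on $[1/3,1]$. For $1\le i\le N$, put $\tau=i/N$. Take a path of $N$ moves, the first $i$ with reward $0$ and the rest with reward $3$, ending in an absorbing state with reward $f(\tau)$. Its first state is $\sim_N$-equivalent to $\mathsf u_i$, and its gain is $f(\tau)$.

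At position $t$, let $h=f(\tau)t-3(t-i)^+$. This is piecewise linear in $t$, with values
$$0,\qquad N\tau f(\tau),\qquad N\big(f(\tau)-3+3\tau\big)$$
at $t=0,i,N$. For $\tau\le1/3$, the last two are $N\tau(4-3\tau)\in[0,N]$ and $N$. For $\tau\ge1/3$, they are $N$ and $N(1/\tau+3\tau-3)\in[0,N]$.

*(b)* Take a copy of $\mathsf d_N,\dots,\mathsf d_1,\mathsf{hi},\mathsf{lo}$. The gain is $0$ at $\mathsf{lo}$ and $3$ elsewhere. Let $h=N$ at $\mathsf{hi}$ and $h=0$ elsewhere. Action 1 attains both maxima at $\mathsf d_1$.

*(c)* For $2N/3<i\le N$, put $\theta_i=3i/N-2>0$. Take a copy of $\mathsf d_i,\dots,\mathsf d_1,\mathsf{hi}$. Let action 2 at $\mathsf d_1$ lead to a path of $N-i$ moves with reward $0$, ending in an absorbing state with reward $3+\theta_i$. The first state is $\sim_N$-equivalent to $\mathsf d_i$. The gain is $3$ at $\mathsf{hi}$ and $3+\theta_i$ elsewhere.

Let $h=0$ at $\mathsf{hi}$ and at the first state. Along the route through action 2, let $h$ increase by $\theta_i$ on each of the first $i$ moves and by $3+\theta_i$ on each of the next $N-i$. Its final value is $N\theta_i+3(N-i)=N$. Action 2 attains both maxima at $\mathsf d_1$.

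Subtracting $N/2$ from $h$ gives a solution for $M$ with $R=N/2$. By Lemma 5, it remains to show that any $V$ that is constant on the $\sim_k$-classes of $M$ has Bellman error $E\ge7/6$.

**Two telescoping sums.** Every state of $M_0$ is $\sim_k$-equivalent to a state of $M$. So $V$ extends to the disjoint union of $M$ and $M_0$ while remaining constant on $\sim_k$-classes. Then $TV-V$ is constant on $\sim_N$-classes. The components above therefore give, in $M_0$,
$$(TV-V)(\mathsf u_i)\ge f(i/N)-E,\qquad (TV-V)(\mathsf d_i)\ge3+(3i/N-2)^+-E.$$

Let $\Phi=V(\mathsf{hi})-V(\mathsf{lo})$. By (8), the residuals at $\mathsf u_1,\dots,\mathsf u_N$ sum to $\Phi$. The function $f$ decreases from $4$ to $1$ and has integral $7/6+\ln3$. Hence
$$\Phi\ge N\big(\tfrac76+\ln3\big)-3-NE\ge N\big(\tfrac{13}6-E\big),$$
where we used $N(\ln3-1)\ge3$ for $N\ge31$.

Again by (8), the residuals at $\mathsf d_1,\dots,\mathsf d_N$ sum to $3N-\min\{N,\Phi\}$. The function $(3\tau-2)^+$ is nondecreasing and has integral $1/6$ on $[0,1]$. Hence
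$$3N-\min\{N,\Phi\}\ge3N+\tfrac N6-NE.$$

Combining the two inequalities gives
$$E\ge\tfrac16+\min\big\{1,\ \tfrac{13}6-E\big\}.$$
Whichever term attains the minimum, $E\ge7/6=\frac73\cdot\frac{R}{k+1}$. ∎
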